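# Complete Fundamental Forms Graphs on All Large Point Clouds by Local Reassignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A fundamental forms graph (FFG) triangulates a cloud of $n$ distinct points with $3n-6$ edges, each labelled by a length and a dihedral angle. Maximally expressive message passing on FFGs is known to be complete when all pairwise distances differ. We remove that hypothesis for large $n$, keeping the template and the feature types. If $L\le n$ and $\varepsilon\log_2L\ge70$, every FFG constructor can be made complete on all clouds by reassigning at most $\varepsilon n$ points, each by at most $L$ mesh hops. The optimal worst-case network depth is $\Theta(\log n/(\varepsilon\log L))$. For bounded-degree templates and large $n$, one layer suffices if slightly more than three quarters of the points may move freely. These upper bounds are nonconstructive. For bounded degree, large $L$ and $\varepsilon\ge L^{-1/2}$, a polynomial-time repair attains the same order of depth.

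## Introduction

A geometric graph neural network (GNN) sees a point cloud through a graph, and the choice of graph limits what the network can distinguish. Distance-based message passing is incomplete even on the full graph (Pozdnyakov and Ceriotti 2022). Stronger architectures are complete there, at the cost of processing all pairs of points (Delle Rose et al. 2023; Dym et al. 2026). Invariant networks on sparse rigid graphs are cheaper, but their guarantees concern generic inputs (Sverdlov and Dym 2025; Wang et al. 2025).

The FFG construction (Anonymous n.d.) is designed to be both sparse and local. It assigns the points to the vertices of a triangulated sphere so that nearby points tend to be few hops apart. Its main result, Proposition 0.1 of that paper, is that a maximally expressive GNN then separates clouds whose pairwise distances are all different. This excludes lattice fragments, chains with repeated bond lengths, and symmetric structures.

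We ask how much of a given assignment must change before *all* clouds are separated. Let $\varepsilon$ be the fraction of points that may be reassigned, $L\le n$ the number of hops each may travel, and $T$ the network depth. Logarithms are in base two. We prove three results.

1. **Completeness.** If $\varepsilon\log L\ge(\log n)/T+35$, every constructor has such a repair that is complete at depth $T$. A variant for bounded-degree templates reaches $T=1$. Distinct-distance clouds are left untouched (Theorem 0.1).
2. **Construction.** For bounded degree, large $L$ and $\varepsilon\ge L^{-1/2}$, a repair of depth $O(\log n/(\varepsilon\log L))$ is computable in polynomial time after one random preprocessing of the template (Theorem 0.2).
3. **Optimality.** If $\varepsilon\log L\ge1$, depth $\Omega(\log n/(\varepsilon\log L))$ is necessary for the exact FFG assignment on a template of maximum degree six (Theorem 0.3).

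For example, when $n$ is large, moving one percent of the points by $n^{0.01}$ hops gives completeness at a depth independent of $n$. If they may move only a sufficiently large constant number of hops, the worst-case depth is $\Theta(\log n)$. Our constants are large and unoptimized, so these results should be read asymptotically.

## Background

This section fixes the model and lists the graph facts we use.

**Templates and Placements.** A *cloud* is a set of $n\ge4$ distinct points in $\mathbb R^3$, and $X\cong X'$ denotes congruence under $E(3)$. A *template* is a simple oriented triangulation of the sphere on $[n]=\{1,\dots,n\}$. We fix one template in each graph isomorphism class. A *placement* $(G,x)$ consists of a template and an injection $x:[n]\to\mathbb R^3$, taken up to $E(3)$.

A *constructor* assigns to each congruence class of clouds one of its placements. The FFG constructor fixes $G$ and minimizes
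$$\|S-D(x)\|_F,\qquad S_{ij}=d_G(i,j),\quad D(x)_{ij}=\|x_i-x_j\|,\tag{1}$$
over the orderings $x$ of the cloud. Ties can be broken invariantly by taking the lexicographically least $D(x)$. The mesh need not inherit the symmetries of the cloud. For a regular $n$-gon with $n>12$ it cannot, since no triangulation of that size is regular.

**Geometric Features.** An edge $e$ carries its length $l_e$ and its signed dihedral $\phi_e\in\mathbb R/2\pi\mathbb Z$. Suppose the face $\tau$ traverses $e$ in the unit direction $\mathbf t$. Then $\phi_e$ is the angle of the rotation about $\mathbf t$ that takes the unit normal of $\tau$ to that of the other face at $e$.

To compute the features, any fixed rule selects a representative $x$ and gives each degenerate face a unit normal orthogonal to its line. If no face is degenerate, the rule affects only a common sign of all dihedrals.

**Expressivity of Geometric GNNs.** A maximally expressive GNN of depth $T\ge1$ has the separating power of color refinement (Xu et al. 2019). Starting from a constant $c_0$, put
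$$c_{t+1}(v)=\big(c_t(v),\{\!\{(c_t(w),l_{vw},\phi_{vw}):w\in N(v)\}\!\}\big),\qquad F_T=\{\!\{c_T(v):v\in[n]\}\!\}.$$
A vertex is *unique* at time $t$ if no other vertex has its color. A coloring is *discrete* if all vertices are unique.

We say that $F_T$ *identifies* a placement if every placement with the same value of $F_T$ has a congruent cloud. A constructor $\mathcal C$ is *complete at depth $T$* if, for all $n$-point clouds,
$$F_T(\mathcal C(X))=F_T(\mathcal C(X'))\iff X\cong X'.$$

**Graph Facts.**

- **(G1)** There are at most $16^n$ templates (Tutte 1962). Each has its faces determined by its graph (Whitney 1932), is four-colorable (Appel and Haken 1977), and has a spanning tree of maximum degree at most three (Barnette 1966).
- **(G2)** For each integer $r\ge0$, a connected graph has a set $R$ of at most $\max\{1,n/(r+1)\}$ vertices such that every vertex is within distance $r$ of $R$ (Meir and Moon 1975).
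- **(G3)** The vertices of a connected graph can be ordered so that consecutive ones are at distance at most three (Sekanina 1960). Hence any initial segment of length at least $\ell$ splits into *runs* with sizes in $[\ell,2\ell)$ and diameters below $6\ell$.

The objects in (G2) and (G3) are computable in polynomial time from a spanning tree.

## Repaired Fundamental Forms Graph Family

**Definition 0.1.** *(Repair)* Let $0<\varepsilon\le1$, and let $L$ be an integer with $2\le L\le n$. An *$(\varepsilon,L)$-permutation* of $G$ is a permutation $\sigma$ that moves at most $\varepsilon n$ vertices and satisfies $d_G(v,\sigma(v))\le L$ for every $v$. An *$(\varepsilon,L)$-repair* of $\mathcal C$ is a constructor that replaces each output $(G,x)$ of $\mathcal C$ by $(G,x\circ\sigma)$. Here $\sigma$ is an $(\varepsilon,L)$-permutation that may depend on the cloud.

A repair changes which point occupies which vertex, and never changes the cloud. We first record the reconstruction step. Part (a) below is the uniqueness half of the discrete fundamental theorem of surfaces (Wang, Liu, and Tong 2012). The last assertion of (b) is the argument of (Anonymous n.d.).

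**Lemma 0.1.** *(Reconstruction)*

*(a) A graph isomorphism between two placements that preserves $(l,\phi)$ is induced by an element of $E(3)$.*

*(b) If $c_t$ is discrete on a placement, then $F_{t+1}$ identifies it. If its edge lengths are distinct, then $F_1$ identifies it.*

*Proof.* (a) The isomorphism maps faces to faces, so it preserves or reverses orientation. Reflecting a mesh together with its normals, while reversing its orientation, changes no feature. We may therefore assume that orientation is preserved.

Consider an oriented face $(p,q,r)$ with normal $\mathbf n$, and let $\mathbf t$ be the unit vector from $x_p$ to $x_q$. The vector $x_r-x_p$ is orthogonal to $\mathbf n$ and has nonnegative inner product with $\mathbf n\times\mathbf t$. Thus $x_p,\mathbf t,\mathbf n$ and the three lengths determine the face, even if it is degenerate. The dihedrals then determine the adjacent normals. Align one face and its normal, and propagate through the connected dual graph.

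(b) Suppose a second placement has the same $F_{t+1}$, and match vertices with equal $c_{t+1}$. On both placements $c_t$ is discrete, and $c_{t+1}(v)$ lists the neighbors of $v$ by color, with their edge features. So the matching satisfies (a).

For the last assertion, $F_1$ determines the multiset of edge lengths. In both placements, each length therefore occurs in $c_1(v)$ for exactly two vertices $v$, the ends of its edge. Matching equal values of $c_1$ again satisfies (a). ∎

**Theorem 0.1.** *(Complete Invariant on All Clouds) Let $\mathcal C$ be a constructor on $n$-point clouds, and let $\varepsilon,L$ be as in Definition 0.1. Suppose that either*

*(i) $\varepsilon\log L\ge(\log n)/T+35$, or*

*(ii) $T=1$, the templates used by $\mathcal C$ have maximum degree at most $\Delta$, and $\varepsilon\log L\ge\frac34\log n+3\log\Delta+35$.*

*Then $\mathcal C$ has an $(\varepsilon,L)$-repair that is complete at depth $T$ and agrees with $\mathcal C$ on all distinct-distance clouds.*

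*Proof.* Put $M=n\,2^{(\varepsilon\log L-10)n}$. We show that at most $M$ placements share a value of $F_T$, while each cloud has at least $M$ permitted placements. A matching argument then gives different values to noncongruent clouds.

*Step 1: placements with a given value.* Fix a value of $F_T$. By Lemma 0.1(a), it suffices to count the possible templates and edge labelings. Fix one of the at most $16^n$ templates. Its average degree is below six, so $\prod_v\deg v\le6^n$.

In case (i), take a spanning tree of maximum degree at most three. By (G2), there is a set $R$ of at most $n/T+1$ vertices such that each $v$ has tree distance $j(v)\le T-1$ from $R$. There are at most $n^{|R|}$ possibilities for $c_T$ on $R$.

Give each $v\notin R$ a parent $p(v)$ that is one tree step closer to $R$. The color $c_{T-j(v)}(v)$ is one of the $\deg p(v)$ neighbor colors listed in $c_{T-j(v)+1}(p(v))$. Each vertex is a parent at most three times. Choosing these colors in order of increasing $j(v)$ therefore gives at most $\prod_v(\deg v)^3\le6^{3n}$ possibilities. They determine $c_1$ at every vertex.

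Every planar graph has a vertex of degree at most five, so the edges can be oriented with outdegrees at most five. The features of an edge form one of the entries of $c_1$ at its tail. This leaves at most $6^{5n}$ labelings. Since $16\cdot6^8<2^{25}$, the total is at most $n^{n/T+1}2^{25n}\le M$.

In case (ii), remove the largest class of a four-coloring to obtain a vertex cover $R$ with $|R|\le3n/4$. Choose $c_1$ on $R$. Then choose the features of each edge from the at most $\Delta$ entries at an endpoint in $R$. The total is at most $16^nn^{3n/4}\Delta^{3n}\le M$.

*Step 2: placements permitted for a cloud.* Let $\mathcal C(X)=(G,x)$, $k=\lfloor\varepsilon n\rfloor$ and $\ell=\lfloor\varepsilon L/6\rfloor\le k$. The hypothesis gives $\varepsilon L\ge\varepsilon\log L\ge35$, so $\ell\ge\varepsilon L/12$.

Split the first $k$ vertices in (G3) into runs. Permuting within runs gives $(\varepsilon,L)$-permutations. Because $b!\ge(b/\mathrm e)^b$, their number is at least
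$$(\ell/\mathrm e)^k\ge(\varepsilon L/33)^{\varepsilon n-1}\ge2^{(\varepsilon\log L-7)n}.$$
The last step uses $\varepsilon\log(1/\varepsilon)+\log33<6$ and $\log L\le n$.

Two permutations give the same placement only if they differ by a symmetry of $X$. A symmetry acts on $X$ in a way determined by the images of an affine basis of $X$, so there are at most $n^4$ of them. Since $2^{3n}\ge n^5$, at least $M$ distinct placements are permitted.

*Step 3: matching.* Associate with each congruence class the finite set of values that $F_T$ takes on its permitted placements. Any $s$ classes have at least $sM$ permitted placements in total. By Step 1, these take at least $s$ values.

A family of finite sets in which any $s$ members have a union of size at least $s$ has distinct representatives, even when the family is infinite (Hall 1948). Choosing placements that realize these representatives gives a complete repair.

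Finally, restore the output of $\mathcal C$ on each distinct-distance cloud. By Lemma 0.1(b), no placement of a noncongruent cloud has the same value, so completeness is preserved. ∎

## Repaired Fundamental Forms Graph Construction

Step 3 uses the axiom of choice and gives no algorithm. For bounded-degree templates we replace it by a random shuffle that does not depend on the cloud.

**Theorem 0.2.** *(Efficient Repair) There is an absolute constant $C$ with the following property. Let $G$ be a template of maximum degree at most $\Delta$, and suppose*
$$\Delta^C\le L\le n,\qquad L^{-1/2}\le\varepsilon\le1,\qquad T\ge\frac{C\Delta^3\log n}{\varepsilon\log L}.$$

*(a) One can sample in polynomial time an $(\varepsilon,L)$-permutation $\sigma$ such that, for each $x$, $F_T$ identifies $(G,x\circ\sigma)$ with probability at least $1-1/n$.*

*(b) With probability at least $1-n^{-n}$, a list of $13n$ independent samples gives every constructor with template $G$ an $(\varepsilon,L)$-repair that is complete at depth $T$. Given the list and the original placement, the repair is deterministic and uses polynomially many exact arithmetic operations and comparisons. It leaves distinct-distance clouds unchanged.*

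In this section, colors refer to the *length coloring*, which is refinement with the dihedrals omitted. If it is discrete, so is the full coloring. Note that $\Delta\ge3$. We will create scattered faces whose vertices are unique and let uniqueness spread from them.

**Propagation.** Kiefer, Ponomarenko, and Schweitzer (2017) showed that distinguishing three vertices of a face of a 3-connected planar graph makes refinement discrete. We need a bound on the speed.

**Lemma 0.2.** *If the three vertices of a face are unique at time $t$, then every vertex within distance $\rho$ of that face is unique at time $t+\Delta\rho$.*

*Proof.* Let the face be $abc$. It suffices to show that all vertices of $N(a)$ are unique at time $t+\Delta$. Each of them lies on a face inside $N(a)\cup\{a\}$, so the argument can then be repeated.

From time $t+1$ onward, $N(a)$ is a union of color classes. It has at most $\Delta$ vertices, so its partitions at times $s$ and $s+1$ agree for some $s\in[t+1,t+\Delta]$. This partition is equitable in $H=G[N(a)]$: vertices in one part have equally many neighbors in each part. Consequently, in a subgraph induced by a union of parts, the distance to a singleton part, possibly infinite, is constant on each part. This remains true after deleting an edge between two singleton parts.

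List $N(a)$ in cyclic order as $w_0=b,\dots,w_k=c$. Consecutive vertices are adjacent, and by planarity no two edges of $H$ cross in this order. We prove the following by induction on $j-i$: if $\{w_i\}$ and $\{w_j\}$ are parts and $Y=\{w_i,\dots,w_j\}$ is a union of parts, then all parts in $Y$ are singletons.

Assume $j-i\ge2$, and delete the edge $w_iw_j$ from $H[Y]$ if it is present. View the remaining edges as intervals of indices. The maximal intervals form a path $P$ from $w_i$ to $w_j$ with at least two edges, and no edge passes over a vertex of $P$. Thus $P$ is the only shortest path between its ends. Its vertices are determined by their distances to the ends, so they are singleton parts.

Hence $Y\setminus P$ is a union of parts. The vertices lying between two consecutive vertices of $P$ are exactly those that can reach both of them through $Y\setminus P$. They therefore form a union of parts, and induction applies. Taking $(i,j)=(0,k)$ finishes the proof. ∎

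**Random Shuffles.** Let $U\subseteq[n]$ be partitioned into blocks of size at least $q$. Let $\sigma$ permute each block uniformly and independently, and fix all other vertices. Lengths now refer to $x\circ\sigma$.

Let $m$ be a positive multiple of five. A *pattern* is a sequence of $m$ pairs of edges $(e_j,f_j)$ such that the $e_j$ lie inside $U$ and are pairwise vertex-disjoint, and each $f_j$ is vertex-disjoint from $e_j$. The pattern *occurs* if $l_{e_j}=l_{f_j}$ for every $j$.

**Lemma 0.3.** *A fixed pattern occurs with probability at most $(3q^{-1/15})^m$.*

*Proof.* We begin with the sphere argument of Erdős (1960). Let $y,z$ be independent uniform points of two sets of size at least $q$. Let $z_1,z_2,z_3$ be independent copies of $z$, and fix $\rho\ge0$. Three distinct points lie on at most two spheres of radius $\rho$. Jensen's inequality gives
$$\Pr(\|y-z\|=\rho)^3\le\Pr(\|y-z_i\|=\rho\text{ for }i=1,2,3)\le\frac3q+\frac2q=\frac5q.\tag{2}$$

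Join two indices $i,j$ if $f_j$ meets $e_i$ or $f_i$ meets $e_j$. Each $f_j$ meets at most two of the $e_i$, so this graph has average degree at most four. By Turán's theorem it has an independent set $J$ of size $m/5$.

The equalities indexed by $J$ involve at most $4|J|$ vertices. Compare the shuffle with the model in which each vertex of $U$ independently receives a uniform point of its block. Since $b(b-1)\cdots(b-s+1)\ge(b/\mathrm e)^s$, the probability under the shuffle is at most $\mathrm e^{4|J|}$ times the probability in that model.

In the independent model, condition on the points at all vertices outside the edges $e_j$, $j\in J$. This fixes every $l_{f_j}$ with $j\in J$ and leaves the corresponding $l_{e_j}$ independent. By (2), the pattern occurs with probability at most $(\mathrm e^4(5/q)^{1/3})^{m/5}\le(3q^{-1/15})^m$. ∎

**Lemma 0.4.** *Suppose $n>\Delta+2$ and $U$ contains all vertices within distance two of a shortest path $v_0,\dots,v_{5m}$. With probability at least $1-n(\Delta^{13}q^{-1/15})^m$, some face meeting the path has three unique vertices at time $2m$.*

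*Proof.* First, distinct vertices $a,u$ satisfy
$$N(a)\setminus\{u\}\ne N(u)\setminus\{a\}.\tag{3}$$
Indeed, if both sides equal $K$, then exactly $2|K|$ faces contain $a$ or $u$. These are faces of the plane graph induced on $K\cup\{a,u\}$, which has at most $2|K|$ faces by Euler's formula. They therefore cover the sphere, giving $n=|K|+2\le\Delta+2$, a contradiction.

Fix a face at each $v_i$, and suppose none of these faces has three unique vertices at time $2m$. We build an occurring pattern in steps. When $k<m$ pairs have been collected, put $i=5k$. Choose a vertex $a$ of the face at $v_i$ and a vertex $u\ne a$ of the same color, and put $d=d_G(a,u)$.

- *Suppose $d\le4$.* The degrees of $a$ and $u$ agree, so (3) gives $w\in N(a)\setminus(N(u)\cup\{u\})$. The multisets of lengths at $a$ and $u$ agree, and still do after removing the edge $au$ if it exists. Hence $l_{aw}=l_{uw'}$ for some $w'\in N(u)\setminus\{a\}$. These two edges are disjoint. Add the pair $(aw,uw')$, and put $s=1$.

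- *Suppose $d\ge5$.* Put $s=\min\{\lfloor(d-1)/4\rfloor,m-k\}$. Walk from $a$ to $v_i$ and then along the path to $v_{i+2s-1}$. This takes at most $2s\le2m$ steps, so some walk from $u$ has the same sequence of edge lengths. The two walks are disjoint because $d>4s$. For $0\le j<s$, pair the edge $v_{i+2j}v_{i+2j+1}$ with the corresponding edge of the second walk.

In either case the step adds $s$ pairs. Their first edges lie in $U$, with endpoints at distances from $v_0$ in $[5k-2,\,5(k+s)-3]$. These ranges are disjoint for different steps, so the result is an occurring pattern.

We now count all patterns this procedure could produce. There are at most $2^m$ sequences of step sizes. In a step of size $s$ that is not the last, $d\le4s+4\le8s$. There are then three choices of $a$, at most $\Delta^{8s}$ choices of $u$, and at most $\Delta^{2s}$ choices of $(w,w')$ or of the second walk. This gives at most $\Delta^{11s}$ choices. The last step has at most $n\Delta^{3s}$ choices.

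So the pattern belongs to a family of size at most $n\Delta^{12m}$ that does not depend on $\sigma$. Lemma 0.3 and a union bound complete the proof. ∎

*Proof of Theorem 0.2.* (a) Set
$$\lambda=\frac{\log n}{\log L},\qquad q=\lceil L^{1/3}\rceil,\qquad m=5\lceil60\lambda\rceil,\qquad r=\lceil24m\Delta^2/\varepsilon\rceil,\qquad \ell=\lfloor L/6\rfloor.$$
Then $300\lambda\le m\le305\lambda$. For sufficiently large $C$, the hypotheses give
$$\Delta^{13}\le L^{1/90},\qquad \Delta^{5m}\le\sqrt n,\qquad q/\ell\le\varepsilon/2,\qquad n>\max\{r,\Delta+2\}.$$

By (G2), choose at most $n/r$ centers so that every vertex is within distance $r$ of one. A ball of radius $5m$ has at most $\Delta^{5m}+1<n$ vertices, so each center starts a shortest path of length $5m$. Choose one such path per center, and put into $U$ all vertices within distance two of these paths. This uses at most $12m\Delta^2n/r\le\varepsilon n/2$ vertices.

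Split $[n]$ into runs by (G3), and enlarge $U$ until it has at least $q$ vertices in each run. This adds at most $qn/\ell\le\varepsilon n/2$ vertices. Take as blocks the intersections of $U$ with the runs. The resulting shuffle is an $(\varepsilon,L)$-permutation.

For each path, the failure probability in Lemma 0.4 is at most $nL^{-m/90}\le n^{-2}$. So all paths succeed with probability at least $1-1/n$. By Lemma 0.2, the length coloring is then discrete at time $t=2m+\Delta(r+5m)$. For large $C$ we have $t+1\le T$, and Lemma 0.1(b) applies.

(b) For a given $\sigma$, discreteness at time $t$ depends only on which of the polynomials $\|x_i-x_j\|^2-\|x_k-x_l\|^2$ vanish. A family of $K$ real polynomials of degree at most $d$ in $N$ variables has at most $\binom{Kd+N}{N}$ zero patterns (Rónyai, Babai, and Ganapathy 2001). Here $K\le n^4/8$, $d=2$ and $N=3n$, so there are at most $n^{12n}$ zero patterns.

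For each zero pattern realized by a placement, all $13n$ samples fail with probability at most $n^{-13n}$. Thus, with probability at least $1-n^{-n}$, every placement has a successful permutation in the list.

Put the identity at the front of the list. The repair applies the first permutation that makes the length coloring discrete at time $t$. This choice depends only on $D(x)$, so it is invariant, and it is computable in polynomial time. Lemma 0.1(b) gives completeness. On a distinct-distance cloud the identity already succeeds. ∎

## Graph Construction Properties

**Locality.** A repair retains every edge between unmoved points. It changes the hop distance between two points by at most $L$ for each of them that moves. By the triangle inequality, the objective (1) increases by at most $2\sqrt\varepsilon\,Ln$.

**Optimal Depth.** Let $H_n$ be the template in which distinct $i,j$ are adjacent when $|i-j|\le3$. Apart from one face at each end, its oriented faces are $(i,i+1,i+3)$ and $(i,i+3,i+2)$. Its maximum degree is at most six.

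**Theorem 0.3.** *(Depth Lower Bound) Let $\mathcal C$ be any constructor that minimizes (1) exactly on $H_n$. Let $\varepsilon,L$ be as in Definition 0.1, with $\varepsilon\log L\ge1$. No $(\varepsilon,L)$-repair of $\mathcal C$ is complete at a depth $T$ satisfying*
$$1\le T\le\frac{\log n}{2300\,\varepsilon\log L}.$$

*Proof.* The hypotheses give $\log n\ge2300T$ and $1/\varepsilon\le L$. Put $A=\lceil L^{14\varepsilon}\rceil$, so that $2\le A\le L^{15\varepsilon}$. We exhibit more congruence classes than there are possible values of $F_T$ on their repairs.

*Step 1: helical chains.* Let $p(i,b)=(\cos i,\sin i,4i+b/A)$. The *chain* of a word $a\in\{0,\dots,A-1\}^n$ is $x_i=p(i,a_i)$. Its points project to distinct points of a circle, so no three are collinear.

A symmetric matrix is a *Robinson dissimilarity* if its entries are nondecreasing away from the diagonal along rows and columns. If $B$ and $S$ are such matrices and $S$ is Toeplitz, then $\langle B_\pi,S\rangle\le\langle B,S\rangle$ for every simultaneous permutation $B_\pi$ of rows and columns (Laurent and Seminaroti 2015, Theorem 4, applied to $-B$).

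For a chain, consecutive heights differ by at least three and horizontal distances are at most two. So each step away from the diagonal increases $D=D(x)$ by at least one. It increases $S_{ij}=\lceil|i-j|/3\rceil$ by zero or one. Thus $S$ and $D-S$ are Robinson dissimilarities, and
$$\langle D_\pi,S\rangle=\langle(D-S)_\pi,S\rangle+\langle S_\pi,S\rangle\le\langle D,S\rangle.$$
By Cauchy–Schwarz, equality requires $S_\pi=S$. Hence the chain order is the only minimizer of (1), up to automorphisms of $H_n$.

These automorphisms are the identity and the reversal. Indeed, only $1$ and $n$ have degree three. An automorphism fixing $1$ fixes $2,3,4$ by their degrees, and then fixes each later vertex in turn.

A reversed chain is congruent, as an ordered tuple, to the chain of the word $(A-1-a_{n+1-i})_i$. So $\mathcal C$ outputs a chain on each of these clouds. Consecutive distances determine the differences $a_{i+1}-a_i$, so at most $2A$ words give the same congruence class. There are therefore at least $A^{n-1}/2$ classes.

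*Step 2: displacements.* An $(\varepsilon,L)$-permutation of $H_n$ satisfies $|\sigma(i)-i|\le3L$. The number of integer sequences of length $N$ with entries in $[-3L,3L]$ and at most $J$ nonzero entries is at most
$$\sum_{j\le J}\binom Nj(6L)^j\le(6L/\varepsilon)^J(1+\varepsilon)^N\le L^{5J+2\varepsilon N}.\tag{4}$$
In particular, there are at most $L^{7\varepsilon n}\le A^{n/2}$ possibilities for $\sigma$.

*Step 3: outputs.* In a repaired chain, give vertex $i$ the letter $(\sigma(i)-i,a_{\sigma(i)})$. Cut $[n]$ into intervals of length $T$, the last possibly shorter. The *window* of an interval consists of it and up to three intervals on either side.

Call an interval *heavy* if it is among the first four or last four, or if its window contains more than $200\varepsilon T$ moved vertices. Call the others *light*. Each vertex lies in at most seven windows, so there are at most $7n/(200T)+8$ heavy intervals. Their windows cover at most $49n/200+56T\le n/4$ vertices.

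By (4), the number of possible letter sequences on the window of a light interval is at most
$$A^{7T}L^{1014\varepsilon T}\le L^{1119\varepsilon T}\le\sqrt n.$$

Compute the features in the displayed coordinates, which changes at most the common sign of the dihedrals. The color $c_T(i)$ depends only on the mesh within $T$ hops of $i$. That part of the mesh lies in the window of the interval containing $i$.

Windows of light intervals avoid vertices $1$ and $n$. Shifting indices preserves their oriented faces, and $p(i,b)\mapsto p(i+1,b)$ is a proper rigid motion. So the colors on a light interval depend only on the letter sequence of its window, and not on its position.

It follows that $F_T$ is determined by four things: the common sign, the permutation $\sigma$, the symbols $a_{\sigma(i)}$ in the windows of heavy intervals, and the number of light intervals with each letter sequence. The number of values is therefore at most
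$$2\,A^{n/2}A^{n/4}(n+1)^{\sqrt n}<A^{n-1}/2,$$
where the inequality holds because $n\ge2^{2300}$. Two noncongruent clouds must receive the same value. ∎

**Corollary 0.1.** *(Depth–Locality Trade-off) Suppose $L\le n$, $\varepsilon\le1$ and $\varepsilon\log L\ge70$. The least depth $T^*$ at which every constructor has a complete $(\varepsilon,L)$-repair satisfies*
$$\frac{\log n}{2300\,\varepsilon\log L}<T^*\le\left\lceil\frac{2\log n}{\varepsilon\log L}\right\rceil.$$

*Proof.* Apply Theorems 0.3 and 0.1(i). ∎

## Characterization of Prior Approaches

**Sparse Rigid Graphs.** SCHull (Wang et al. 2025), power graphs (Sverdlov and Dym 2025) and FFGs (Anonymous n.d.) give invariant networks their separating power under genericity assumptions. Those guarantees also cover small clouds. Ours require large $n$, but cover every cloud of that size, including symmetric, coplanar and collinear ones.

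**Complete Architectures.** Delle Rose et al. (2023) obtain completeness in three dimensions by refining colors of pairs. Dym et al. (2026) obtain it with vector features and all-to-all messages. Hordan et al. (2026) prove that one local MACE layer of sufficiently high order is complete on locally regular clouds that contain no two congruent ordered quadruples. Our results allow such repetitions and use two scalars on each of $3n-6$ edges. In exchange, the repair examines the whole cloud before message passing begins.

**Reconstruction from Local Views.** Inverting $F_T$ is a form of shotgun assembly (Mossel and Ross 2015). The count in Theorem 0.3 adapts the counting of substring profiles in coded string reconstruction, where logarithmic window lengths also arise (Gabrys and Milenkovic 2018). Theorem 0.2 is related to smoothed canonical labeling (Gaudio, Rácz, and Sridhar 2022; Anastos, Kwan, and Moore 2024). Those works perturb the edge set at random, whereas our shuffle keeps the template and has limited range. Passing from random samples to one list that works for all inputs follows Adleman (1978).

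## Concluding Remarks

For large clouds, a controlled change of assignment can replace the distinct-distance hypothesis in the FFG completeness theorem. When $\varepsilon\log L\ge70$, the worst-case depth this requires is determined up to an absolute constant.

Several limitations remain. The size thresholds are far beyond practical sizes: Theorem 0.1(ii), for example, needs $n\ge2^{140}\Delta^{12}$. The discreteness test of Lemma 0.1(b) does, however, certify individual placements at every size. The results concern exact features and make no claim about stability under noise. The lower bound is proved for $H_n$, and templates with faster neighborhood growth, such as Fibonacci spheres, may allow smaller depth. We also leave open whether the one-layer repair can be computed efficiently.

## References

Adleman, L. 1978. Two Theorems on Random Polynomial Time. In *FOCS*.

Anastos, M.; Kwan, M.; and Moore, B. 2024. Smoothed Analysis for Graph Isomorphism. arXiv:2410.06095.

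Anonymous. n.d. Improving Local Connectivity in Sparse and Rigid Graphs. Manuscript.

Appel, K.; and Haken, W. 1977. Every Planar Map Is Four Colorable (Part II with J. Koch). *Illinois J. Math.*, 21.

Barnette, D. 1966. Trees in Polyhedral Graphs. *Canad. J. Math.*, 18.

Delle Rose, V.; Kozachinskiy, A.; Rojas, C.; Petrache, M.; and Barceló, P. 2023. Three Iterations of $(d-1)$-WL Test Distinguish Non Isometric Clouds of $d$-Dimensional Points. arXiv:2303.12853.

Dym, N.; Amir, T.; Dang, G. C.; and Morris, C. 2026. A Complete Geometric Message-Passing Architecture for Point Clouds. arXiv:2611.26384.

Erdős, P. 1960. On Sets of Distances of $n$ Points in Euclidean Space. *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, 5.

Gabrys, R.; and Milenkovic, O. 2018. Unique Reconstruction of Coded Strings from Multiset Substring Spectra. arXiv:1804.04548.

Gaudio, J.; Rácz, M. Z.; and Sridhar, A. 2022. Average-Case and Smoothed Analysis of Graph Isomorphism. arXiv:2211.16454.

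Hall, M., Jr. 1948. Distinct Representatives of Subsets. *Bull. Amer. Math. Soc.*, 54.

Hordan, S.; Derksen, H.; Petrache, M.; and Dym, N. 2026. Degree Bounds for Separating Polynomial and Neural Invariants for Point Clouds. arXiv:2610.26612.

Kiefer, S.; Ponomarenko, I.; and Schweitzer, P. 2017. The Weisfeiler-Leman Dimension of Planar Graphs Is at Most 3. arXiv:1708.07354.

Laurent, M.; and Seminaroti, M. 2015. The Quadratic Assignment Problem Is Easy for Robinsonian Matrices with Toeplitz Structure. *Oper. Res. Lett.*, 43. arXiv:1407.2801.

Meir, A.; and Moon, J. W. 1975. Relations between Packing and Covering Numbers of a Tree. *Pacific J. Math.*, 61.

Mossel, E.; and Ross, N. 2015. Shotgun Assembly of Labeled Graphs. arXiv:1504.07682.

Pozdnyakov, S. N.; and Ceriotti, M. 2022. Incompleteness of Graph Neural Networks for Points Clouds in Three Dimensions. arXiv:2201.07136.

Rónyai, L.; Babai, L.; and Ganapathy, M. K. 2001. On the Number of Zero-Patterns of a Sequence of Polynomials. *J. Amer. Math. Soc.*, 14.

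Sekanina, M. 1960. On an Ordering of the Set of Vertices of a Connected Graph. *Publ. Fac. Sci. Univ. Brno*, 412.

Sverdlov, Y.; and Dym, N. 2025. On the Expressive Power of Sparse Geometric MPNNs. In *ICLR*.

Tutte, W. T. 1962. A Census of Planar Triangulations. *Canad. J. Math.*, 14.

Wang, S.-H.; Huang, Y.; Baker, J. M.; Sun, Y.-E.; Tang, Q.; and Wang, B. 2025. A Theoretically-Principled Sparse, Connected, and Rigid Graph Representation of Molecules. In *ICLR*.

Wang, Y.; Liu, B.; and Tong, Y. 2012. Linear Surface Reconstruction from Discrete Fundamental Forms on Triangle Meshes. *Computer Graphics Forum*, 31.

Whitney, H. 1932. Congruent Graphs and the Connectivity of Graphs. *Amer. J. Math.*, 54.

Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How Powerful Are Graph Neural Networks? In *ICLR*.
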